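# The minimax cost of stable recommendations in multi-category D-learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-category D-learning compares treatments two at a time and then combines the comparisons. Withdrawing a treatment that a patient would not have received can therefore change that patient's recommendation. We ask how much expected outcome must be given up to keep the probability of such a reversal below $\epsilon$. We consider linear models with $n$ patients per arm, $p$ covariates and $s$-sparse treatment contrasts. Among methods whose comparisons ignore the treatment labels, the minimax value reduction is of order
$$\min\Big\{\sqrt{\frac{s\log p}{n\epsilon}},\ \sqrt{\frac pn},\ \Big(\frac sn\Big)^{1/4}\Big\}$$
for every $\epsilon\in[0,1]$. Stability thus divides the effective sample size by $1/\epsilon$, up to a point beyond which reversals can be eliminated at no further cost. The first term is attained by a randomly perturbed majority vote. The rate at $\epsilon=0$ is also shown to hold for arbitrary methods, and its analogue under a margin condition is determined.

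**Keywords and phrases:** Individual treatment rule, multiple treatments, minimax rate, irrelevant alternatives, majority vote.

## 1. Introduction

An individual treatment rule (ITR) chooses a treatment from a patient's covariates. Such rules can be estimated by modeling the outcome ([21]), by weighted classification ([25]), or by regressing a modified outcome on the covariates ([23], [20]). The last approach estimates only the contrasts between treatments. It is attractive when these contrasts are sparse and the main effect is not, a setting also studied in [10].

For more than two treatments, Qi and Liu [20] proposed multi-category D-learning. Each contrast is fitted from the two arms involved, and a treatment is scored by the sum of its fitted contrasts, called its effect measure. They preferred this score to a majority vote. Other one-vs-one schemes appear in [9], and [19] and [15] fit all arms jointly. Dependence of a recommendation on the choice of a reference arm was addressed in [26].

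The AIDS trial in [20] is analyzed both pair by pair and with all four arms together. Nothing forces the two analyses to agree. A patient may be assigned treatment 1 out of three, and treatment 2 once the third arm is withdrawn and the method is rerun. We call this a reversal. The existing error bounds concern one set of treatments at a time and do not say what it costs to make reversals rare.

The closest earlier work comes from social choice. Absence of reversals is a consistency condition going back to [3]. Quantitative versions of Arrow's theorem ([1]) bound the probability of a voting cycle from below in terms of the distance from degenerate voting rules ([8], [16], [11]). In statistics, [4] proved an impossibility theorem for rank-based multiple comparisons, and [14] characterized transitive two-sample tests. Fox and Sudakov [5] showed that a tournament with a fraction $\epsilon$ of cyclic triples is within $O(\sqrt\epsilon)$ of a linear order, and [7] restated this as an Arrow-type theorem for dice. None of these results gives the statistical risk as a function of the permitted probability of reversal.

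In this paper we determine that function, including its logarithmic factor, over the whole range of $\epsilon$. The upper bound uses a small change to D-learning: add a random constant to each arm and take a majority vote. The lower bound places no restriction on the form of the two-arm procedure.

Section 2 defines the problem and the methods. Section 3 states the rates, and Section 4 discusses their scope. All proofs are in the appendix.

## 2. Stable learning of individual treatment rules

A randomized trial has $K\ge3$ arms with $n$ independent patients in each. Each patient has covariates $\mathbf X\in\mathbb R^p$ and an outcome $R$, with larger values preferred. Write $\mu_k(x)$ for the mean outcome under treatment $k$, and $f_{ki}=\mu_k-\mu_i$. A rule $d$ has value $V(d)=\mathbf E\mu_{d(\mathbf X)}(\mathbf X)$, and $d_0$ denotes an optimal rule.

Randomized methods may use independent uniform seeds $U_0,\dots,U_K$ on $[0,1]$. The *record* $y_k$ of arm $k$ consists of its data and $U_k$. A *learner* specifies, for every set $B$ of at least two treatments, a recommendation $\hat d_B(x)\in B$ computed from $x$, $U_0$ and $(y_k)_{k\in B}$. Any method becomes a learner when it is run on each subset of the arms. Its value reduction is
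$$\mathrm{Red}=V(d_0)-\mathbf EV(\hat d_{\{1,\dots,K\}}).$$
A *reversal* occurs at $x$ if, for some $B\subset B'$,
$$\hat d_{B'}(x)\in B\quad\text{and}\quad \hat d_B(x)\ne\hat d_{B'}(x). \tag{2.1}$$
Let $\mathrm{Rev}$ be the probability of a reversal, taken over the trial, the seeds and a new patient $\mathbf X$.

We write $y_k\succ y_i$, and say that $k$ beats $i$, when $\hat d_{\{k,i\}}(x)=k$. A learner is *neutral* if the same relation $\succ$ on records serves for all ordered pairs of arms. Exactly one of $y\succ y'$ and $y'\succ y$ then holds, for almost all seeds. Neutrality restricts only the two-arm analyses.

### 2.1. Previous related methods

To compare arms $k$ and $i$, linear D-learning codes them as $A=1$ and $A=-1$ and minimizes
$$\frac1n\sum(2RA-\mathbf X^T\boldsymbol\beta)^2+4\lambda\|\boldsymbol\beta\|_1 \tag{2.2}$$
over their $2n$ patients. This gives $\hat f_{ki}(x)=x^T\hat{\boldsymbol\beta}_{ki}$, and the recommended treatment maximizes $\sum_i\hat f_{ki}(x)$. With ties broken by the seeds, this learner is neutral. Reversals can occur because $\hat f_{12}+\hat f_{23}+\hat f_{31}$ need not vanish.

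A T-learner ([12]) estimates each $\mu_k$ from arm $k$ alone and chooses the largest estimate. With the same tie-breaking it has no reversals. However, it cannot see which coefficients the arms have in common.

### 2.2. Perturbed D-learning

Take any two-arm estimators $\hat f_{ki}=-\hat f_{ik}$ that do not use $U_1,\dots,U_K$. For $\tau\ge0$ put
$$\tilde f_{ki}(x)=\hat f_{ki}(x)+\tau(U_k-U_i). \tag{2.3}$$
Let $k$ beat $i$ when $\tilde f_{ki}(x)>0$, with ties going to the larger seed. From a set $B$, recommend an arm with the most wins within $B$.

**Lemma 1.** *If $\mathbf E(\hat f_{ki}(\mathbf X)-f_{ki}(\mathbf X))^2\le r^2$ for all $k\ne i$, then for $\tau>0$*
$$\mathrm{Red}\le2\tau+2Kr,\qquad \mathrm{Rev}\le K^3r^2/\tau^2 .$$

The lemma assumes no model, so it also covers the kernel versions of D-learning. The square arises because a vote can be reversed only when three arms are nearly tied. For the effect measure, a near tie between two arms is enough. Indeed, when $K=3$ the scores of arms 1 and 2 differ by $3\tilde f_{12}-(\hat f_{12}+\hat f_{23}+\hat f_{31})$, which can have the opposite sign to $\tilde f_{12}$ however poor arm 3 is.

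### 2.3. Linear decision rules and tuning parameters

Let $\hat\theta_k$ be the average of $R\mathbf X$ in arm $k$, and let $\mathrm{soft}_\lambda$ denote coordinatewise soft thresholding. When $\mathbf X$ has identity covariance, replacing the Gram matrix in (2.2) by its expectation gives
$$\hat{\boldsymbol\beta}_{ki}=\mathrm{soft}_\lambda(\hat\theta_k-\hat\theta_i). \tag{2.4}$$
We use (2.4) in (2.3), with $\lambda$ a sufficiently large multiple of $\sqrt{\log p/n}$.

For very small $\epsilon$ we instead use the T-learner with $\hat\mu_k(x)=x^T\tilde\theta_k$, where
$$\tilde\theta_k=\mathrm{soft}_{\lambda_0}(\hat\theta_k),\qquad \lambda_0=(ns)^{-1/4}\,\mathbb I(p>\sqrt{ns}). \tag{2.5}$$
This threshold may be far too large for estimating $\mu_k$ itself. Its bias cancels between two arms on every coordinate where they agree.

## 3. Theoretical properties

We use the following assumptions.

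(i) In arm $k$, $R=\mathbf X^T\theta_k+W$ with $W\sim N(0,1)$ independent of $\mathbf X$. The parameter lies in
$$\Theta=\{\|\theta_k\|_2\le1,\ \|\theta_k-\theta_i\|_0\le s\ \text{ for all }k,i\}.$$

(ii) $\mathbf X$ has mean zero and identity covariance. For some $a>0$, every unit vector $u$ and every $t>0$, we have $\mathbf E\exp\{(u^T\mathbf X)^2/a^2\}\le2$ and $P(|u^T\mathbf X|\le t)\le at$.

(iii) For some $\gamma\in(0,1)$, $4\le s\le\min(n,p)^{1-\gamma}$ and $p\le n^{1/\gamma}$.

Assumption (ii) holds for independent standardized Gaussian or uniform covariates. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $K,a,\gamma$. Put
$$m_*=\min\{p/s,\sqrt{n/s}\}.$$
Under (iii), $m_*\ge p^{\gamma^2/2}$, so $\log m_*\asymp\log p$.

### 3.1. Value reduction bounds for neutral learners

Let $\mathcal R(\epsilon)$ be the infimum of $\sup_\Theta\mathrm{Red}$ over all neutral learners with $\sup_\Theta\mathrm{Rev}\le\epsilon$.

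**Theorem 1.** *Under (i)–(iii), uniformly in $\epsilon\in[0,1]$,*
$$\mathcal R(\epsilon)\asymp\min\Big\{\sqrt{\frac{s\log p}{n\epsilon}},\ \sqrt{\frac pn},\ \Big(\frac sn\Big)^{1/4}\Big\}. \tag{3.1}$$
*The first term is attained by perturbed D-learning with (2.4) and $\tau\asymp\sqrt{s\log p/(n\epsilon)}$. The smaller of the other two is attained by (2.5).*

**Remark 1.** At $\epsilon=1$ there is no constraint, and (3.1) is the familiar sparse regression rate ([22]). As $\epsilon$ decreases, a trial with $n$ patients per arm performs like an unconstrained trial with $n\epsilon$. This continues down to $\epsilon\asymp(\log p)/m_*$, after which the rate no longer changes. For example, if $p=n$ and $s$ is fixed, tolerating reversals with probability $n^{-1/2}\log n$ gives the same rate $n^{-1/4}$ as forbidding them.

**Remark 2.** The lower bound moves one arm's parameter along a random sparse path, in steps just too small to reveal which coordinates are moving. Within one step, a learner with few cycles behaves like a ranking by a single score that does not know those coordinates. We show that each step changes the probability of winning a comparison by $O(\sqrt\epsilon+\sqrt{(\log p)/m_*})$ on average. Many steps are therefore needed before a comparison improves on a coin toss.

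### 3.2. Value reduction bounds for arbitrary learners

A learner that is not neutral may use a different procedure for each pair of arms.

**Theorem 2.** *Assume (i), (ii) and $4\le s\le\min(n,p)$. Every learner with $\sup_\Theta\mathrm{Rev}\le\epsilon\le1$ satisfies*
$$\sup_\Theta\mathrm{Red}^2\ge c\,\frac sn\,\frac{\log(1+\epsilon^{1/3}m_*)}{\epsilon^{1/3}}, \tag{3.2}$$
*where the last fraction is read as $m_*$ when $\epsilon=0$.*

**Remark 3.** Hence (3.1) holds without neutrality when $\epsilon\le m_*^{-3}$, and also when $\epsilon$ is bounded away from zero. In particular, no T-learner improves on the rate of (2.5), whatever regression methods it uses.

The least favorable contrasts in these theorems are small. The cost of forbidding reversals persists when they are large. Let
$$\Theta^\circ=\{\|\theta_k\|_2\le2,\ \|\theta_k-\theta_i\|_0\le s,\ \|\theta_k-\theta_i\|_2\ge1/K\ \text{ for all }k\ne i\}.$$
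For Gaussian covariates, the generalized margin condition of [20] holds on $\Theta^\circ$ with exponent one.

**Theorem 3.** *Let $\mathbf X\sim N(0,I_p)$, assume (iii) with $s\ge5$, and replace $\Theta$ by $\Theta^\circ$ in (i). The majority vote based on (2.4), with $\tau=0$, has $\mathrm{Red}\le Cs\log p/n$. Among all learners with $\mathrm{Rev}=0$ on $\Theta^\circ$, the minimax value reduction is of order*
$$\min\{p/n,\ \sqrt{s/n}\}.$$

## 4. Discussion

Theorem 1 prices the requirement that separate analyses of subsets of a trial agree. When this agreement matters, perturbing the pairwise fits and voting is rate-optimal until a T-learner becomes cheaper. One can avoid the cost by fitting a single ranking to all arms and keeping it when an arm is withdrawn. A comparison between two treatments then depends on data from patients who received neither.

Some questions are left open. For learners that are not neutral, the bounds do not match at intermediate values of $\epsilon$. The dependence on $K$ has not been optimized. Our upper bounds use a known covariance matrix and a known bound on the sparsity, and we have not studied the methods numerically.

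## 5. Appendix

### 5.1. Upper bounds

**Proof of Lemma 1.** Consider arms 1, 2, 3, and condition on the data, $\mathbf X$, $U_0$ and $U_2$. The sum $\tilde f_{12}+\tilde f_{23}+\tilde f_{31}$ equals $\hat c=\hat f_{12}+\hat f_{23}+\hat f_{31}$, and $\mathbf E\hat c^2\le9r^2$. A cycle requires the three terms to be all nonnegative or all nonpositive. This puts $(\tilde f_{12},\tilde f_{23})$ in a triangle of area $\hat c^2/2$, and its conditional density is at most $\tau^{-2}$. So some triple is cyclic with probability at most $\binom K3 9r^2/(2\tau^2)\le K^3r^2/\tau^2$. If none is, the comparisons form a linear order and there is no reversal.

An arm with the most wins reaches any other arm through at most two wins ([13]), since otherwise that other arm would have more wins. If $k$ beats $i$, then $f_{ik}\le\tau+|\hat f_{ki}-f_{ki}|$. The loss is thus at most $2\tau+2\max_{k,i}|\hat f_{ki}-f_{ki}|$, whose mean is at most $2\tau+2Kr$. □

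**Lemma 2.** *Under (i)–(iii), with the bound on $\|\theta_k\|_2$ relaxed to 2,*
$$\mathbf E\|\hat{\boldsymbol\beta}_{ki}-(\theta_k-\theta_i)\|_2^2\le\frac{Cs\log p}n,\qquad \mathbf E\|\tilde\theta_k-\tilde\theta_i-(\theta_k-\theta_i)\|_2^2\le\frac{Csm_*}n .$$

*Proof.* Let $e$ be a coordinate of $\hat\theta_k-\theta_k$, or of the difference of two such vectors. It is an average of centered sub-exponential variables. Bernstein's inequality ([24], Section 2.8) gives $P(|e|>t)\le2\exp\{-cn\min(t^2,t)\}$, and $\mathbf Ee^4\le C/n^2$. By Cauchy–Schwarz,
$$\mathbf E(|e|-t)_+^2\le(C/n)\exp\{-cn\min(t^2,t)\}.$$
The error of (2.4) is at most $|e|+\lambda$ on the support of $\theta_k-\theta_i$, and is $(|e|-\lambda)_+$ elsewhere. As $\log p\le n/\gamma$, the first bound follows.

If $\lambda_0=0$, the second bound is $Cp/n$. Otherwise $n\lambda_0^2=m_*$. The vector $\mathrm{soft}_{\lambda_0}(\theta_k)-\mathrm{soft}_{\lambda_0}(\theta_i)$ is within squared distance $4s\lambda_0^2$ of $\theta_k-\theta_i$. At most $16/\lambda_0^2$ coordinates of $\theta_k$ exceed $\lambda_0/2$ in absolute value. On these, $\tilde\theta_k-\mathrm{soft}_{\lambda_0}(\theta_k)$ is bounded by $|e|$, and elsewhere by $(|e|-\lambda_0/2)_+$. The total is at most
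$$C\{s\lambda_0^2+(n\lambda_0^2)^{-1}+(p/n)\exp(-cm_*)\}\le Csm_*/n.\qquad\square$$

Since $sm_*/n=\min\{p/n,\sqrt{s/n}\}$, Lemmas 1 and 2 prove the upper bound in Theorem 1.

### 5.2. Tools for the lower bounds

**A Gaussian experiment.** Put $q=\lfloor s/4\rfloor$ and $m=\lfloor m_*\rfloor$, so that $qm\le p$ and $qm^2\le n$. We use parameters supported on the first $qm$ coordinates, which we divide into $q$ blocks of size $m$.

Let $\mathbf D$ be the corresponding $n\times qm$ design matrix of one arm. By [24, Theorem 4.6.1], its operator norm is at most $\sqrt n+C(\sqrt{qm}+t)$ with probability at least $1-2e^{-t^2}$. Fix $C_0\ge1$ with $P(\|\mathbf D\|^2\le C_0n)\ge2^{-1/K}$.

Given $Y\sim N(\vartheta,I_{qm})$, draw an arm's covariates conditionally on this event, and generate its outcomes as
$$\mathbf DY/\sqrt{C_0n}+\{I-\mathbf D\mathbf D^T/(C_0n)\}^{1/2}W',\qquad W'\sim N(0,I_n).$$
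This produces the model (i) with $\theta=\vartheta/\sqrt{C_0n}$, conditioned on the event. Do this in every arm, drawing the extra randomness from that arm's seed.

A learner with $\sup_\Theta\mathrm{Rev}\le\epsilon$ thus yields a learner whose records are pairs $y=(Y,\text{seed})$, with law denoted by $P_\vartheta$. Neutrality is preserved. Call a collection of means *admissible* if their entries are bounded by $\sqrt m$ and any two differ in at most $4q$ coordinates. Admissible means correspond to points of $\Theta$. On them the new learner has reversal probability at most $2\epsilon$. Its worst value reduction $\Gamma$, computed with mean outcomes $\mathbf X^T\vartheta_k$, satisfies
$$\Gamma\le2\sqrt{C_0n}\,\sup_\Theta\mathrm{Red}. \tag{5.1}$$
From now on we work in this experiment, and write $\omega=(\mathbf X,U_0)$ for the new patient and the shared seed.

Call $\vartheta=\vartheta^0+\sigma$ an *$h$-perturbation* of a fixed $\vartheta^0$ if the blocks of $\sigma$ are independent and each is generated as follows. A coordinate $j$ is chosen uniformly and given a random value in $[-h,h]$, whose law may depend on $j$. The other coordinates are zero.

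**Lemma 3.** *Let $\vartheta$ be an $h$-perturbation and $\bar P=\mathbf EP_\vartheta$. If $\rho=\{(e^{13h^2}-1)/m\}^{1/2}\le1/2$, then for every set $S$ of records*
$$\mathbf E\{P_\vartheta(S)-\bar P(S)\}^2\le4\rho^2\bar P(S)^{3/2}. \tag{5.2}$$

*Proof.* Take $\vartheta^0=0$ and first consider one block. Let $\mathbf E_0$ denote expectation over a standard Gaussian $Y$. Put $\Lambda_\sigma=\exp(\sigma^TY-\|\sigma\|^2/2)$ and $\bar\Lambda=\mathbf E_\sigma\Lambda_\sigma$. For centered $f(\sigma)$,
$$Tf:=\mathbf E[f(\sigma)\mid Y]=\Phi/\bar\Lambda,\qquad \Phi=\mathbf E_\sigma[f(\sigma)(\Lambda_\sigma-1)].$$
Nelson's inequality ([17]) states that the Ornstein–Uhlenbeck operator with correlation $1/\sqrt7$ is a contraction from $L^2$ to $L^8$. This operator maps $\tilde\Phi=\mathbf E_\sigma[f(\sigma)(\Lambda_{\sqrt7\sigma}-1)]$ to $\Phi$. Conditioning on the chosen coordinate writes $\tilde\Phi$ as an average of $m$ independent centered terms. Hence
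$$(\mathbf E_0\Phi^8)^{1/4}\le\mathbf E_0\tilde\Phi^2\le(e^{7h^2}-1)\|f\|_2^2/m .$$
Jensen's inequality gives $\mathbf E_0\bar\Lambda^{-6}\le e^{21h^2}$. By Cauchy–Schwarz, $\|Tf\|_4^4=\mathbf E_0\Phi^4\bar\Lambda^{-3}\le\rho^4\|f\|_2^4$, where $\|\cdot\|_4$ is taken under $\bar P$.

We now tensorize in the manner of [2]. For general $f$, factor $T=T_1T_2$, where
$$T_2f=\mathbf Ef+2\rho(f-\mathbf Ef),\qquad T_1f=\mathbf Ef+(2\rho)^{-1}T(f-\mathbf Ef).$$
If $Z$ is centered and $z=\|Z\|_4$, then for any constant $b$,
$$\mathbf E(b+Z)^4\le b^4+6b^2z^2+4|b|z^3+z^4\le(b^2+4z^2)^2 .$$
So $T_1$ is a contraction from $L^2$ to $L^4$. By Minkowski's integral inequality, so is the tensor product of these operators over the blocks. The tensor product of the operators $T_2$ has $L^2$ norm at most $2\rho$ on centered functions. Therefore $\|\mathbf E[f\mid Y]\|_4\le2\rho\|f\|_2$ for every centered function of all the blocks.

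For $f=P_\vartheta(S)-\bar P(S)$, Hölder's inequality now gives
$$\|f\|_2^2=\mathbf E[f\,\mathbb I(y\in S)]\le2\rho\|f\|_2\bar P(S)^{3/4}.\qquad\square$$

**Lemma 4.** *Let $Q$ be a law on records. Let $\nu\ll Q$ be a random finite signed measure of total mass zero, with $\mathbf E\nu(S)^2\le\varrho^2Q(S)^{3/2}$ for every fixed $S$. For a fixed real function $g$, let $G$ be its probability integral transform under $Q$, with ties broken by an extra independent uniform variable. Put $\Delta(t)=\nu(G>t)$. Then the largest oscillation of $\Delta$ on a dyadic interval of length $2^{-k}$ has mean at most $C\varrho2^{-k/4}$. In particular,*
$$\mathbf E\sup_t|\nu(g>t)|\le\mathbf E\sup_t|\Delta(t)|\le C\varrho .$$

*Proof.* The moment bound extends to sets involving the extra variable, by Minkowski's inequality and the concavity of $x^{3/4}$. Over the dyadic intervals $I$ of length $2^{-j}$,
$$\mathbf E\max_I|\nu(G\in I)|\le(2^j\varrho^22^{-3j/2})^{1/2}=\varrho2^{-j/4}.$$
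A proper initial segment of a dyadic interval of length $2^{-k}$ is, up to a null set, a disjoint union of dyadic intervals, with at most one for each $j>k$. Sum over $j$. For the last claim take $k=0$, and note that $\Delta(0)=0$ and that each set $\{g>t\}$ equals some $\{G>t'\}$ up to a null set. □

The next lemma is a version of the stability principle of [5] for a record and an opponent that are dependent. The value $1/2$ is needed only for Theorem 2.

**Lemma 5.** *Let $(\vartheta,\kappa)$ be jointly distributed, with $\vartheta$ satisfying (5.2) for some $\rho\ge0$. Given both, draw $y\sim P_\vartheta$. Let $\kappa'$ be an independent copy of $\kappa$. Let $\alpha(y,\kappa)$ and $\beta(\kappa,\kappa')$ take values in $\{0,\frac12,1\}$, with $\beta(\kappa,\kappa')+\beta(\kappa',\kappa)=1$ almost surely. Call $(y,\kappa,\kappa')$ a defect if*
$$\alpha(y,\kappa)=1,\ \alpha(y,\kappa')<\beta(\kappa,\kappa')\qquad\text{or}\qquad\alpha(y,\kappa)=0,\ \alpha(y,\kappa')>\beta(\kappa,\kappa').$$
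*Put $\eta=P(\alpha(y,\kappa)=\frac12)$ and $\eta'=P(\alpha(y,\kappa')=\frac12)$. Define the scores $g(y)=\mathbf E_{\kappa'}\alpha(y,\kappa')$ and $\tilde g(\kappa)=\mathbf E_{\kappa'}\beta(\kappa,\kappa')$. Then for every integer $N\ge1$, with $\zeta=\min(1,\eta'+4/N)$,*
$$P\{\alpha(y,\kappa)\ne\mathbb I(g(y)>\tilde g(\kappa))\}\le\eta+3N\,P(\text{defect})+\zeta+2\rho\zeta^{1/4}. \tag{5.3}$$

*Proof.* Let $D(y,\kappa)=P_{\kappa'}\{\alpha(y,\kappa')\ne\beta(\kappa,\kappa')\}$, and let $e(y,\kappa)$ be the conditional probability of a defect.

Suppose that $\alpha(y,\kappa)=1$ and $g(y)\le\tilde g(\kappa)$. Then $\alpha(y,\kappa')-\beta(\kappa,\kappa')$ has nonpositive mean and is negative with probability $e$. It is therefore positive with probability at most $2e$, so $D\le3e$. The same holds if $\alpha(y,\kappa)=0$ and $g(y)>\tilde g(\kappa)$. Since $1\le ND+(1-D)^N$, the left side of (5.3) is at most
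$$\eta+3N\,P(\text{defect})+\mathbf E(1-D(y,\kappa))^N. \tag{5.4}$$

We first bound the last term with $\kappa'$ in place of $\kappa$. Fix $y$, and let $b$ be the probability of the set $\{\kappa:\alpha(y,\kappa)=1,\ D(y,\kappa)\le t\}$. For two independent draws in this set, $\beta\ne1$ in at least one of the two orders. Hence $b^2/2\le bt$, that is, $b\le2t$. The same bound holds with $\alpha(y,\kappa)=0$. Integrating against $N(1-t)^{N-1}dt$ gives $\mathbf E(1-D(y,\kappa'))^N\le\zeta$.

Now draw further independent copies $\kappa_1,\dots,\kappa_N$. The last term of (5.4) is the probability that the strings $(\alpha(y,\kappa_i))_i$ and $(\beta(\kappa,\kappa_i))_i$ coincide. Given the copies, let $a_\iota$ and $b_\iota$ be the marginal probabilities that these strings equal $\iota$. By (5.2), Cauchy–Schwarz and then Hölder's inequality, they coincide with probability at most
$$\sum_\iota\big(a_\iota b_\iota+2\rho a_\iota^{3/4}b_\iota^{1/2}\big)\le\sum_\iota a_\iota b_\iota+2\rho\Big(\sum_\iota a_\iota b_\iota\Big)^{1/4}.$$
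Since $\mathbf E\sum_\iota a_\iota b_\iota=\mathbf E(1-D(y,\kappa'))^N\le\zeta$, Jensen's inequality completes the proof. □

**Lemma 6.** *(a) Independent records from three different arms, with admissible means, form a cycle with probability at most $2\epsilon$.*

*(b) For independent $y\sim P_\vartheta$ and $y'\sim P_{\vartheta'}$ from different arms, with admissible means, and any $\delta>0$,*
$$P\{y'\succ y,\ \mathbf X^T(\vartheta-\vartheta')>\delta\}\le\Gamma/\delta+2\epsilon .$$

*(c) $\Gamma^2\ge cq\log(1+m)$.*

*Proof.* (a) Give any remaining arms one of the three means. In a cycle, the arm chosen from the triple loses to one of the other two, which is a reversal.

(b) Give the mean $\vartheta'$ to every arm except that of $y$. On the stated event, either the full analysis rejects the arm of $y$ and loses more than $\delta$, or there is a reversal.

(c) Give arm 1 an $h$-perturbation $\vartheta$ of zero with equally likely values $\pm h$, and give the other arms mean zero. Choose $h$ so that $\rho=1/16$; then $h^2\asymp\log(1+m)$. For $\delta=h\sqrt q/(2a)$, assumption (ii) gives $P(|\mathbf X^T\vartheta|>\delta)\ge1/2$. Condition on $\omega$ and the other records, and let $S$ be the set on which arm 1 is chosen. Replacing $P_\vartheta(S)$ by $\bar P(S)$ costs at most $2\rho$ on average. Since $\vartheta$ is symmetric, $\Gamma\ge\delta(1/4-2\rho)=\delta/8$. □

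**A random path.** Fix an integer $L\ge1$ and $h>0$ with $H:=2Lh\le\sqrt m$. Let $J$ contain one uniformly chosen coordinate from each block. Let all $\phi_j$ and $\chi_j$ be independent uniform angles. With the cosine applied coordinatewise, put
$$v_j=\mathbb I(j\in J)\cos\chi_j,\qquad \vartheta(t)=H\cos(\phi+tv),\quad 0\le t\le1 .$$
We use two properties of this path.

(P1) There is $\delta=cH\sqrt q$ such that, with probability at least $0.95$, the six numbers $\mathbf X^T\vartheta(i/5)$, $0\le i\le5$, differ pairwise by more than $\delta$.

To see this, fix two of the times $t\ne t'$. For $j\in J$, the variable $(\vartheta_j(t)-\vartheta_j(t'))/H$ has a fixed law with no atom at zero. By Markov's inequality, with probability as close to one as desired, half of these $q$ variables exceed a positive constant in absolute value. Now apply (ii).

(P2) Fix a step $\ell\in\{1,\dots,L\}$. The midpoint phase $\psi=\phi+(2\ell-1)v/(2L)$, taken modulo $2\pi$, is uniform and independent of $(J,\chi)$. The endpoints $\vartheta(\ell/L)$ and $\vartheta((\ell-1)/L)$ of the step are
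$$\vartheta^\pm=H\cos(\psi\pm v/(2L)).$$
Given $\psi$, they are $h$-perturbations of $H\cos\psi$ with the same law. Write $\bar P$, or $\bar P_\ell$, for their common mixture, and put $\nu=P_{\vartheta^+}-P_{\vartheta^-}$. When $\rho\le1/2$, Lemma 3 gives
$$\mathbf E[\nu(S)^2\mid\psi]\le16\rho^2\bar P(S)^{3/2}. \tag{5.5}$$

### 5.3. Proof of Theorem 1

By (5.1), it remains to show that
$$\Gamma^2\ge cq\min\{\log(1+m)/\epsilon,\ m\}. \tag{5.6}$$
Take $h^2=c_0\log m$, with $c_0$ small enough that $\rho\le m^{-0.49}$. A second smallness condition on $c_0$ appears in Step 3. By Lemma 6(c), we may assume that $m$ is large, so that $h\ge1$.

Draw $z\sim P_{\vartheta(0)}$, and write $S_z=\{y:y\succ z\}$. We claim that at every step
$$\mathbf E|\nu(S_z)|\le C(\sqrt\epsilon+h/\sqrt m). \tag{5.7}$$

*Step 1: replacing comparisons by a score.* Condition on $(\omega,\psi)$. Draw $w\sim\bar P$ with mean $H\cos(\psi+v'/(2L))$, where $v'$ is an independent copy of $v$. Let $\kappa$ equal $z$ or $w$ with probability $1/2$ each.

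Apply Lemma 5 to each of $\vartheta^\pm$, with $\alpha$ and $\beta$ both the indicator of $\succ$. Then $\eta=\eta'=0$ and $\tilde g=g$, and the same $g$ serves for both signs. A defect is a cycle among records with admissible means, so its unconditional probability is at most $2\epsilon$.

Choose $N=\lceil\min(\epsilon^{-1/2},\sqrt m)\rceil$ and put $\xi=\sqrt\epsilon+m^{-1/2}$. Since $\rho N^{-1/4}\le N^{-1}+\rho^{4/3}$, we obtain
$$\mathbf EP_{\vartheta^\pm}(S_z\triangle\{g>g(z)\})\le C\xi,\qquad \mathbf E\bar P(S_w\triangle\{g>g(w)\})\le C\xi. \tag{5.8}$$

Define $G$ and $\Delta$ as in Lemma 4, with $Q=\bar P$. By (5.8), it suffices to bound $\mathbf E\sup|\Delta|$ by the right side of (5.7). Lemma 4 and (5.5) give the bound $C\rho$, which is enough if $\epsilon\ge m^{-1/2}$. In Steps 2–4 we assume $\epsilon<m^{-1/2}$, so that $\xi\le2m^{-1/4}$.

*Step 2: returning to a single opponent.* Among independent pairs $y,w$ from $\bar P$ with $g(y)=g(w)$, half have $y\succ w$, and these are counted in (5.8). Ties therefore have probability at most $C\xi$, and
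$$\mathbf E\bar P(S_w\triangle\{G>G(w)\})\le C\xi .$$
Given $(\omega,\psi)$, these sets are independent of $v$. Apply (5.5) to the two parts of the symmetric difference and use Jensen's inequality:
$$\mathbf E|\nu(S_w)-\Delta(G(w))|\le C\rho\xi^{3/4}\le Cm^{-0.61}. \tag{5.9}$$

*Step 3: differentiating along an arc.* We use a rotation of the kind introduced by Maurey and Pisier ([18]). For $0\le u\le\pi$ put
$$v_{u,j}=\mathbb I(j\in J)\cos(\chi_j+u),\qquad\psi_u=\psi+v_u/(2L),\qquad\vartheta_u=H\cos\psi_u .$$
This arc runs from $\vartheta^+$ to $\vartheta^-$, with velocity
$$\dot\vartheta_{u,j}=h\,\mathbb I(j\in J)\sin\psi_{u,j}\,\sin(\chi_j+u).$$

Fix $u$. The phase $\psi_u$ is independent of $(J,\chi)$, and the mean of $w$ is a function of $(\psi_u,v_u,v')$. Given $(\omega,\psi_u,J,v_u,v',w)$, the signs of $\sin(\chi_j+u)$, $j\in J$, are thus independent and fair. For any vector $b$ determined by $(\omega,\psi_u,w)$, it follows that
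$$\mathbf E[(\dot\vartheta_u^Tb)^2\mid\omega,\psi_u]\le h^2\,\mathbf E\Big[\sum_{j\in J}b_j^2\,\Big|\,\omega,\psi_u\Big]. \tag{5.10}$$

Condition on $(\omega,\psi_u)$. Apply Lemma 5 again, now with the fixed mean $\vartheta_u$, with $\rho=0$ and with $\kappa=w$. The means of $w$ and of its copy each differ from $\vartheta_u$ in at most $2q$ coordinates, so they are admissible. We obtain a score $g_u$ with
$$\mathbf EP_{\vartheta_u}(S_w\triangle\{g_u>g_u(w)\})\le C\xi .$$
Differentiating the Gaussian density gives
$$\frac{d}{du}P_{\vartheta_u}(S_w)=\nu_u(g_u>g_u(w))+\dot\vartheta_u^Tb_u(w), \tag{5.11}$$
where
$$\nu_u(S)=\dot\vartheta_u^T\int_S(Y-\vartheta_u)\,dP_{\vartheta_u},\qquad b_u(w)=\int(Y-\vartheta_u)\{\mathbb I_{S_w}-\mathbb I(g_u>g_u(w))\}\,dP_{\vartheta_u}.$$

For a fixed set $S$, Hölder's inequality bounds the norm of $\int_S(Y-\vartheta_u)dP_{\vartheta_u}$ by $3^{1/4}P_{\vartheta_u}(S)^{3/4}$. Each coordinate lies in $J$ with conditional probability $1/m$. By (5.10), Lemma 4 applies to $\nu_u$ with $\varrho=2h/\sqrt m$. Hence
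$$\mathbf E\sup_t|\nu_u(g_u>t)|\le Ch/\sqrt m. \tag{5.12}$$

For the other term of (5.11), Bessel's inequality gives $\|b_u(w)\|^2\le1$ and $\mathbf E\|b_u(w)\|^2\le C\xi$. We show next that $w$ reveals little about $J$. Given $(\psi_u,v')$, its mean is an $h$-perturbation of $H\cos(\psi_u+v'/(2L))$, with chosen coordinates $J$. Put $t_*=h+\sqrt{2\log(2qm^3)}$. Except with probability $m^{-2}$, every coordinate of the Gaussian part of $w$ is within $t_*$ of this center. On that event, the likelihood ratio for each choice of a coordinate lies between $e^{-ht_*-h^2/2}$ and $e^{ht_*}$. Bayes' formula gives
$$P(j\in J\mid\omega,\psi_u,v',w)\le e^{2ht_*+h^2/2}/m\le m^{-0.98}.$$
The last inequality holds for small $c_0$, because $\log q\le C\log m$ by (iii). Now (5.10) yields
$$\mathbf E|\dot\vartheta_u^Tb_u(w)|\le Ch(m^{-0.98}\xi+m^{-2})^{1/2}\le Chm^{-0.61}. \tag{5.13}$$

*Step 4: proof of (5.7).* Integrate (5.11) over $u$, and use (5.9), (5.12) and (5.13). This gives
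$$|\Delta(G(w))|\le\mathcal I+\mathcal E(w),\qquad\mathbf E\,\mathcal I\le Ch/\sqrt m,\qquad\mathbf E\,\mathcal E(w)\le Chm^{-0.61},$$
where $\mathcal E(w)\ge0$ and $\mathcal I=\int_0^\pi\sup_t|\nu_u(g_u>t)|\,du$ does not depend on $w$.

Given $(\omega,\psi,J,\chi)$, the variable $G(w)$ is uniform. On every dyadic interval of length $2^{-k}$, the infimum of $|\Delta|$ is therefore at most $\mathcal I+2^k\mathbf E_w\mathcal E(w)$. Add the oscillation bound of Lemma 4, and take $2^k\asymp m^{0.1}$:
$$\mathbf E\sup|\Delta|\le C\big(hm^{-1/2}+hm^{-0.51}+\rho m^{-0.025}\big)\le Ch/\sqrt m .$$
This proves (5.7).

*Step 5: summing the steps.* Take $L=\lfloor c_1/(\sqrt\epsilon+h/\sqrt m)\rfloor$, with $c_1\le1/10$ small. If $L=0$, then (5.6) follows from Lemma 6(c). Otherwise $H\le\sqrt m$ and $\epsilon\le1/100$.

Given the path and $\omega$, an independent record from $P_{\vartheta(0)}$ beats $z$ with probability $1/2$, by neutrality. Let $\Pi$ be the corresponding probability for a record from $P_{\vartheta(1)}$. Summing (5.7) over the $L$ steps gives $\mathbf E|\Pi-1/2|\le1/10$.

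By (P1), with probability at least $0.95/2-0.1$, the mean outcomes at the two ends differ by more than $\delta$ and the worse one wins. Lemma 6(b) bounds this probability by $2\Gamma/\delta+4\epsilon$. Thus $\Gamma\ge c\delta\ge cLh\sqrt q$, which gives (5.6). □

### 5.4. Proof of Theorem 2

Two records from the same arm can no longer be compared. We replace the opponent $z$ by a pair of records, from two arms, that the third arm seldom separates. Here a record *separates* a pair if it beats exactly one member.

Let $L$ be a multiple of 5 with $L_0\le L\le c_3\epsilon^{-1/6}$. Choose $h$ so that $\rho=c_2/L$. The constant $L_0$ will be large, and $c_2,c_3$ small. Then $H\le\sqrt m$ and $h^2\asymp\log(1+m/L^2)$.

*Construction.* Given the path, define
$$Q=\frac1{4L}\sum_{\ell=1}^L\big(P_{\vartheta((\ell-1)/L)}+P_{\vartheta(\ell/L)}+2\bar P_\ell\big).$$
For each of arms 1, 2, 3, independently draw a pool of $M=L^2$ records from $Q$, and one *anchor* record from each $P_{\vartheta(i/5)}$, $0\le i\le5$.

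Sort the six times by increasing $\mathbf X^T\vartheta(i/5)$. We build a sequence in which $z_i$ belongs to arm $i$ modulo 3. Let $z_1,z_3,z_4,z_2$ be the anchors at the four middle times, in that order. For $i\ge3$, let $z_{i+2}$ be the first pool record of the remaining arm that separates $z_i$ and $z_{i+1}$. If there is none, stop.

For each arm $k\le3$, let $\kappa_k$ be the final pair if the process stops and $k$ is the remaining arm. Otherwise let $\kappa_k$ be a dummy symbol $\partial$. List the members of a pair in the order of their arms. For $\kappa=(z,w)$, $\kappa'=(z',w')$ and $y$ in arm $k$, put
$$\alpha(y,\kappa)=\tfrac12\{\mathbb I(y\succ z)+\mathbb I(y\succ w)\},\qquad\beta(\kappa,\kappa')=\tfrac12\{\mathbb I(w\succ z')+\mathbb I(z\succ w')\}.$$
Also put $\alpha(y,\partial)=\beta(\kappa,\partial)=1$, $\beta(\partial,\kappa)=0$ and $\beta(\partial,\partial)=\frac12$. Finally, let
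$$F_k(t)=\int\alpha(\cdot,\kappa_k)\,dP_{\vartheta(t)} .$$

*The functions $F_k$ vary little.* At each step, condition on $(\omega,\psi)$ and apply Lemma 5 to $\kappa_k$ and $\vartheta^\pm$. No defect involves $\partial$. Any other defect makes $(y,w,z')$ or $(y,z,w')$ a cycle. There are at most $2(M+6)^2$ candidates for these triples. Their means are admissible, since each involves at most two paths and two further perturbations. So defects have unconditional probability at most $CM^2\epsilon$.

The terms $\eta$ and $\eta'$, summed over all steps and both signs, have mean $4L\,\mathbf EQ\{\alpha(\cdot,\kappa_k)=\frac12\}$. Condition on the path, $\omega$ and the records of the other two arms. A pair whose separating set has $Q$-measure above $t$ is separated by no pool record of arm $k$ with probability at most $e^{-Mt}$. A union bound over the $(M+6)^2$ pairs gives
$$\mathbf EQ\{\alpha(\cdot,\kappa_k)=\tfrac12\}\le C(\log M)/M .$$
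Combining (5.3), (5.5) and Lemma 4,
$$\sum_{\ell=1}^L\mathbf E\Big|F_k\Big(\frac\ell L\Big)-F_k\Big(\frac{\ell-1}L\Big)\Big|\le C\Big(\frac{\log L}L+LNM^2\epsilon+\frac LN+L\rho\Big)\le\frac1{10}. \tag{5.14}$$
For the last inequality, take $N$ to be a large constant multiple of $L$, and then choose $L_0,c_2,c_3$.

*An accurate learner makes them vary.* Suppose that $\Gamma\le c\delta$ for a small $c$, with $\delta$ as in (P1). By (P1) and Lemma 6, and since $M^3\epsilon\le c_3^6$, the following event has probability at least $3/4$ when $c_3$ is small:

- no three sampled records from different arms form a cycle;
- any two anchors from different arms and different times are ordered as their mean outcomes are.

On this event $z_1\prec z_3\prec z_4\prec z_2$. Each new term lies between the two preceding ones, since the other way of separating them would be a cycle. So the odd terms increase, the even terms decrease, and the current odd term loses to the current even term.

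Any three consecutive odd terms lie in different arms, so each odd term loses to the next two. Suppose that a sampled record $y$ loses to an odd term. The next odd term outside the arm of $y$ is one of those two, and it lies in the third arm. As there is no cycle, $y$ loses to it too. By induction, $y$ loses to all later odd terms outside its own arm.

It follows that no odd term can recur, since it would both lose to and beat the odd term just before its recurrence. The process therefore stops. Let $k$ be the remaining arm.

The lowest anchor of arm $k$ loses to $z_1$ or $z_3$. It then loses to the final odd term, and hence also to the final even term. Symmetrically, the highest anchor of arm $k$ beats both. Writing $y_k^{\rm hi}$ and $y_k^{\rm lo}$ for these anchors, the sum
$$\sum_{k=1}^3\{\alpha(y_k^{\rm hi},\kappa_k)-\alpha(y_k^{\rm lo},\kappa_k)\}$$
equals 1 on our event. It is always at least $-1$, because at most one $\kappa_k$ differs from $\partial$. Its mean is thus at least $1/2$. But the extreme anchors were not used to construct the $\kappa_k$, so (5.14) bounds this mean by $3/10$.

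This contradiction shows that $\Gamma^2\ge cqL^2\log(1+m/L^2)$. Take the largest permitted $L$, or let $L\to\infty$ if $\epsilon=0$, and use (5.1). If no $L$ is permitted, then $\epsilon\ge c$, and (3.2) follows from Lemma 6(c). □

### 5.5. Proof of Theorem 3

Let $\varphi$ be the angle between nonzero vectors $b$ and $\hat b$. For Gaussian $\mathbf X$, integration in their plane gives
$$\mathbf E\big[|\mathbf X^Tb|\,\mathbb I(\mathbf X^Tb\cdot\mathbf X^T\hat b\le0)\big]=\frac{\|b\|(1-\cos\varphi)}{\sqrt{2\pi}}\le\frac{\|\hat b-b\|^2}{\|b\|}.$$
The outer inequality also holds for $\hat b=0$. For both the unperturbed vote and the T-learner, the chosen arm reaches the best arm through at most two wins. The loss is thus at most the sum of $|f_{ki}(\mathbf X)|$ over wrongly ordered pairs. Lemma 2 now gives both upper bounds.

For the lower bound, take a learner with $\mathrm{Rev}=0$ and $\mathrm{Red}\le r$ on $\Theta^\circ$. We use it to build a learner for $\Theta$ with $p-1$ covariates and sparsity $s-1$. Give each trial patient an artificial covariate $X_0\sim N(0,1)$, and add $kX_0/K$ to the outcomes in arm $k$. The enlarged parameter lies in $\Theta^\circ$. For the new patient, use the shared seed to draw $X_0$ conditionally on $|X_0|\le t$, where $0<t\le1$.

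The conditioning event has probability at least $t/3$, and on it $X_0$ changes each contrast by at most $t$. The new learner therefore has $\mathrm{Rev}=0$ and value reduction at most $3r/t+t$. Theorem 2 gives
$$3r/t+t\ge c\sqrt{sm_*/n}.$$
Taking $t$ to be half of the right side yields $r\ge csm_*/n=c\min\{p/n,\sqrt{s/n}\}$. □
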